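# Tight Leave-One-Out Bounds for Error Correcting Output Codes of Weakly Regularized Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the leave-one-out (LOO) error of error correcting output codes (ECOC) of support vector machines. The bound of Passerini, Pontil, and Frasconi is accurate when the product $C\kappa$ of the misclassification cost and the largest kernel value is below one, and they left open how to improve it otherwise. We give a bound that holds for every training set and never exceeds theirs. For finite-rank kernels, and for Gaussian kernels on bounded sets of fixed dimension, it approaches a small-margin training error under every distribution as long as $C\kappa$ stays below $\ell^2$ by a polylogarithmic factor, where $\ell$ is the sample size. It then requires only polylogarithmically many auxiliary quadratic programs. Both the threshold $\ell^2$ and our estimate of the number of points that need a large margin correction are optimal up to logarithmic factors.**

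***Index Terms*—Error correcting output codes (ECOC), leave-one-out error, model selection, stability, support vector machines.**

## I. Introduction

A classification problem with many classes is often solved by training several binary classifiers and combining their outputs. Error correcting output codes (ECOC) [1], [4] describe most such reductions, and support vector machines (SVMs) are a common choice of binary learner. The leave-one-out (LOO) error is a natural criterion for tuning their hyperparameters. Computing it directly takes one retraining, or one decremental update [3], for each support vector of each machine.

Passerini, Pontil, and Frasconi [10] avoided this cost by means of an inequality of Jaakkola and Haussler [7]. They lower each binary margin by a correction, equal to the dual coefficient of the point times its diagonal kernel value, and count the points that are then decoded wrongly. The correction can be as large as $C\kappa$. They posed the improvement of their bound for $C\kappa\ge1$ as an open problem.

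Other LOO bounds meet the same obstacle. The correction of Joachims [8] also scales with the dual coefficient. The span bound of Vapnik and Chapelle [16], extended in [13], counts as an error every support vector with coefficient $C$. The sharper span rule of the same papers assumes that deletion leaves the sets of support vectors unchanged. The enclosures of [9], [14] and the recent analysis of the Newton step in [11] require a differentiable loss. The sharp margin bound of [6] concerns the risk of hard-margin machines, rather than the LOO error of a given sample.

In this paper we replace almost all the corrections by any prescribed $\gamma\in(0,1]$. A few auxiliary quadratic programs establish that the outputs of a machine at some landmark points can hardly move, and linear algebra extends this conclusion to the other points. The resulting bound is always valid. The main work is to show that the procedure succeeds on random samples, although the soft-margin loss has no curvature. We know of no earlier LOO bound for SVMs with such a distribution-free guarantee when $C\kappa$ is large.

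Some ingredients are borrowed. Enclosing the retrained machine in a convex set comes from safe screening, as in [9]. Our landmark test resembles that of [5], and we count steps by the log-determinant and eluder arguments of [12], [15]. The closest antecedent of our probabilistic analysis is the theorem of Caponnetto and Rakhlin [2] that near-minimizers of the empirical risk over a bounded Donsker class are close to each other. We need a finite-sample version for losses whose range grows with $\ell$ and $C$, and obtain it by an exchange argument.

Section II fixes the notation for ECOC. Section III presents the bound, its accuracy, and a matching lower bound. The Appendix contains the proofs.

## II. Background on ECOC

Let $\mathbf M=(m_{qs})\in\{-1,0,1\}^{Q\times S}$ be a coding matrix and $(x_i,y_i)_{i=1}^\ell$ a training set. Machine $f_s$ is trained with the labels $m_{y_is}$ and ignores the points whose label is zero. An output vector $\mathbf f=(f_1,\dots,f_S)$ is assigned to the class $q$ minimizing

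$$d(\mathbf m_q,\mathbf f)=\sum_{s=1}^S L_s(m_{qs},f_s).$$

We assume that $L_s(1,\cdot)$ is nonincreasing, $L_s(-1,\cdot)$ is nondecreasing, and $L_s(0,\cdot)$ is constant. This covers Hamming, linear, and soft-margin decoding, as well as the likelihood decoding of [10] with fixed increasing sigmoids.

The multiclass margin is $g(\mathbf f,y)=\min_{q\ne y}d(\mathbf m_q,\mathbf f)-d(\mathbf m_y,\mathbf f)$. For an array of corrections $\tau=(\tau_i^s)$, put

$$\mathcal B(\tau)=\frac1\ell\,\#\Big\{i:\ g\Big(\big(f_s(x_i)-m_{y_is}\tau_i^s\big)_{s=1}^S,\,y_i\Big)<0\Big\}.\tag{1}$$

Each difference $L_s(m_{qs},f_s-m_{ys}t)-L_s(m_{ys},f_s-m_{ys}t)$ is nonincreasing in $t$. Indeed, it is constant if $m_{ys}\in\{0,m_{qs}\}$, and otherwise its first term is nonincreasing and its second is nondecreasing. Hence $\mathcal B$ is nondecreasing in every correction.

We write $\mathcal B(\gamma)$ when all corrections equal $\gamma$. Thus $\mathcal B(0)$ is the training error, and $\mathcal B(\gamma)$ is the training error at margin $\gamma$.

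## III. ECOC of Kernel Machines

### A. Background on Kernel Machines

Fix a machine and drop the index $s$. Let $K$ be its kernel, assumed measurable with a separable reproducing kernel Hilbert space $\mathcal H$, and suppose $K(x,x)\le\kappa$. Put $z_j=m_{y_js}K(x_j,\cdot)$ and $G_{ij}=\langle z_i,z_j\rangle$, so that ignored points have $z_j=0$. The SVM $f$ minimizes

$$F(v)=\frac{\|v\|^2}{2C}+\sum_{j=1}^\ell V(\langle v,z_j\rangle),\qquad V(u)=\max\{0,1-u\}.\tag{2}$$

Writing $u_j=\langle f,z_j\rangle$, optimality is equivalent to

$$f=\sum_j\alpha_jz_j,\qquad -\alpha_j/C\in\partial V(u_j).\tag{3}$$

As in [10], any bias is part of the kernel, and $C$ stays fixed when a point is deleted.

Let $f^i$ be the machine trained without point $i$, and let $\delta_i=\langle f-f^i,z_i\rangle$. The LOO error of the ECOC is exactly $\mathcal B(\delta)$. By [7] and [10, Lemma 1.1],

$$0\le\delta_i\le\alpha_iG_{ii}.\tag{4}$$

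In our notation, Theorem 4.1 and Corollary 4.1 of [10] state that the LOO error is at most $\mathcal B(\alpha G)$, the value of (1) at the corrections $\alpha_i^sG_{ii}^s$.

Fix $\gamma\in(0,1]$ and put $T=4C\ell/\gamma$. Let $\Gamma\ge1$ be a bound on the information gain [15] of the kernels in use:

$$\log\det\big(I+T\,[K(x_i,x_j)]_{i,j=1}^\ell\big)\le\Gamma\quad\text{for all }x_1,\dots,x_\ell.$$

For a kernel of rank $k$, the left side is at most $k\log(1+T\ell\kappa)$. For a fixed Gaussian kernel on a bounded subset of $\mathbb R^p$, it is $O(\log^{p+1}(2+T\ell))$. To see this, truncate the Taylor expansion of the kernel at a large degree $k$. The retained part has rank at most $\binom{k+p}{p}$, and the remainder is positive semidefinite with diagonal at most $e^{-k}$. This gives the bound $\binom{k+p}{p}\log(1+T\ell)+T\ell e^{-k}$, and we take $k$ of order $\log(2+T\ell)$.

### B. Bounds on the LOO Error

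For each machine, compute

$$r=\min\{\ell,\ 1+\lfloor3\log\det(I+TG)\rfloor\},\qquad \varepsilon=\gamma/\sqrt r.$$

For a set $J$ of indices, define

$$P(i\mid J)=T\big(G_{ii}-G_{iJ}(G_{JJ}+I/T)^{-1}G_{Ji}\big).$$

The following procedure *accepts* some of the support vectors.

1. List the points with $0<\alpha_i\le C/2$ by nonincreasing $\alpha_i$. Accept $i$ if $P(i\mid J_i)<1/2$, where $J_i$ is the set of its predecessors.
2. Start with an empty set $J$ of *landmarks* and an empty list $\mathcal W$ of *witnesses*. Scan the points with $\alpha_i>C/2$ in any order.
   - (a) If $P(i\mid J)<1/2$, accept $i$.
   - (b) Otherwise, if $\sum_{h\in\mathcal W}\langle z_i,h\rangle^2>\varepsilon^2$, skip $i$.
   - (c) Otherwise, minimize $F(f-h)$ subject to $\langle z_i,h\rangle=\varepsilon$, and again subject to $\langle z_i,h\rangle=-\varepsilon$. If both minima exceed $F(f)+\gamma$, accept $i$ and add it to $J$. If not, add to $\mathcal W$ one minimizer $h$ with $F(f-h)\le F(f)+\gamma$.

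Each minimization in (c) is the training problem with one extra linear constraint. The new corrections are

$$\rho_i=\begin{cases}\min\{\gamma,\alpha_iG_{ii}\},&\text{if }i\text{ is accepted},\\ \alpha_iG_{ii},&\text{otherwise.}\end{cases}$$

Throughout, $c$ denotes a positive absolute constant whose value may change. Put

$$\eta_1=\Big(\frac{\Gamma}{\gamma^2\ell}\Big)^{1/3},\qquad \eta_2=\Big(\frac{\Gamma^2C\kappa}{\gamma^5\ell^2}\Big)^{1/4}.$$

*Theorem 3.1:* Let $C>0$ and $\gamma\in(0,1]$.

(i) For every training set, the procedure solves at most $4r\le16\Gamma$ quadratic programs per machine, and $\delta_i^s\le\rho_i^s\le\alpha_i^sG_{ii}^s$. Consequently,

$$\mathcal B(0)\le\text{LOO error}\le\mathcal B(\rho)\le\mathcal B(\alpha G).\tag{5}$$

(ii) If the examples are drawn independently from any distribution, then for every machine $s$,

$$\mathbb E\,\frac{\#\{i:\rho_i^s>\gamma\}}{\ell}\le c\,\Gamma^2(\eta_1+\eta_2).\tag{6}$$

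(iii) If, in addition, $\mathbb P(m_{ys}=0)\ge\pi>0$, the right side of (6) can be replaced by $c\,\Gamma^2\eta_1/\pi$.

The theorem limits how far the bound can be from the LOO error.

*Corollary 3.1:* Under the assumptions of (ii),

$$\mathbb E\big[\mathcal B(\rho)-\text{LOO error}\big]\le\mathbb E\big[\mathcal B(\gamma)-\mathcal B(0)\big]+c\,S\,\Gamma^2(\eta_1+\eta_2).\tag{7}$$

The first term on the right counts only the training points whose classification is spoiled by a shift of $\gamma$. We point out three consequences.

- **Range of the regularization parameter**
  The corresponding guarantee for the bound of [10] is $\mathcal B(C\kappa)-\mathcal B(0)$. For the finite-rank and Gaussian kernels above, the last term in (7) tends to zero whenever $C\kappa\le\ell^{2-a}$ with $a>0$ fixed, even if $\gamma$ decreases as a small power of $\ell$.

- **All-pairs schemes**
  If at least three classes have positive probability, part (iii) applies to every pairwise machine. The parameter $C$ then enters only through $\Gamma$, which for these kernels is polylogarithmic in $C$.

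- **A strict improvement at fixed $C$**
  Take one binary machine with the linear kernel on $\mathbb R$ and any fixed $C\ge1$. Let $z=-1$ with probability $1/3$, and let $z$ be uniform on $[1,2]$ otherwise. The machine converges to the minimizer $1/\sqrt2$ of the expected loss. The fraction of points with $u_i<1$, all of which have $\alpha_i=C$, tends to $(2\sqrt2-1)/3\approx0.61$. The bound of [10] counts all of them as errors, as does any bound that counts the support vectors with coefficient $C$. For $\gamma=1/2$, both $\mathcal B(0)$ and $\mathcal B(\gamma)$ tend to $1/3$. By (5) and (7), the LOO error and our bound tend to $1/3$ in probability.

### C. Optimality of the Rates

Any valid correction is at least $\delta_i$. The next result therefore shows that, for fixed rank at least two and $\gamma=1/2$, no method can improve (6) by more than logarithmic factors.

*Theorem 3.2:* Let $\ell\ge4096$ and $C\kappa\ge2$. There is a distribution of binary examples in $\mathbb R^2$ with $\|x\|^2\le\kappa$ for which the linear SVM satisfies

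$$\mathbb E\,\frac{\#\{i:\delta_i>1/2\}}{\ell}\ge c\,\min\Big\{1,\ \ell^{-1/3}+\Big(\frac{C\kappa}{\ell^2}\Big)^{1/4}\Big\}.$$

If $C\kappa\ge\ell^2$, the distribution can be chosen so that, with probability at least $c$, the LOO error is at least $1-1/\ell$ while $\mathcal B(1/2)=1/\ell$.

## IV. Conclusion

For ECOC of SVMs with kernels of small information gain, small margin corrections can be certified up to $C\kappa\approx\ell^2$, and in general no further. The price, compared with [10], is $O(\Gamma)$ auxiliary programs per machine. Some dependence of the accuracy on the kernel is unavoidable, since orthonormal feature vectors give $\delta_i=\min\{1,C\}$ at every point. We do not claim that the powers of $\Gamma$ and $\gamma$ in (6) are optimal, and we have not tested the procedure experimentally.

## Appendix

We work with a single machine. For $h\in\mathcal H$, write

$$a_j=\langle z_j,h\rangle,\qquad \Delta_j=V(u_j-a_j)-V(u_j),\qquad \varphi_j=\Delta_j-\frac{\alpha_j}Ca_j.$$

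By (3), $\varphi_j\ge0$ and

$$F(f-h)-F(f)=\frac{\|h\|^2}{2C}+\sum_j\varphi_j.\tag{8}$$

The set $\mathcal L=\{h:F(f-h)\le F(f)+\gamma\}$ is convex and contains zero. By (8), its elements satisfy

$$\sum_j\varphi_j\le\gamma,\qquad \|h\|^2\le2C\gamma,\qquad \|h\|^2/T\le\varepsilon^2\le\gamma^2.\tag{9}$$

We measure the size of $\mathcal L$ by

$$\Omega=\max_{h\in\mathcal L}\frac1\ell\sum_j\min\{\Delta_j^2/\gamma^2,1\}.$$

The maximum is attained in the span of the $z_j$.

The matrix inversion lemma gives $P(i\mid J)=\langle z_i,(I/T+\sum_{j\in J}z_j\otimes z_j)^{-1}z_i\rangle$. By Cauchy–Schwarz and (9),

$$a_i^2\le P(i\mid J)\Big(\varepsilon^2+\sum_{j\in J}a_j^2\Big)\qquad(h\in\mathcal L).\tag{10}$$

Expanding a principal minor by Schur complements gives, for distinct $i_1,\dots,i_n$,

$$\sum_{k=1}^n\log\big(1+P(i_k\mid i_1,\dots,i_{k-1})\big)\le\log\det(I+TG).\tag{11}$$

Any integer $n\le\ell$ with $n\log(3/2)\le\log\det(I+TG)$ is at most $r$.

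*Lemma 1.1:* The procedure creates at most $r$ landmarks and $r$ witnesses. Every accepted point has $\delta_i\le\gamma$. At most $10r^2+8r^2\ell\Omega$ support vectors are not accepted.

*Proof:* A landmark has $P\ge1/2$ given the earlier landmarks, so $|J|\le r$ by (11). In the same way, at most $r$ points fail the test of step 1.

Let $h_1,\dots,h_n$ be the witnesses, created at the points $i_1,\dots,i_n$, and put $t_k=\varepsilon^{-2}\sum_{l>k}\langle z_{i_l},h_k\rangle^2$. None of these points was skipped, so $\sum_kt_k\le n$. Applying (10) to $h_k$ gives

$$P(i_k\mid i_{k+1},\dots,i_n)\ge\frac1{1+t_k}.$$

The function $\log(1+1/(1+t))$ is convex and decreasing. Hence (11), read in reverse order, and Jensen's inequality give $n\log(3/2)\le\log\det(I+TG)$. Thus $n\le r$.

Next suppose that $\delta_i>\gamma$, and take $h=(\gamma/\delta_i)(f-f^i)$, so that $a_i=\gamma$. By convexity, the objective without point $i$ is no larger at $f-h$ than at $f$. This says that $F(f-h)-F(f)\le\Delta_i$. Since $\Delta_i\le\gamma$, we have $h\in\mathcal L$, and (8) gives

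$$\sum_{j\ne i}\varphi_j\le\alpha_i\gamma/C.\tag{12}$$

If $i$ belongs to step 1, every $j\in J_i$ has $u_j=1$ and $\alpha_i\le\alpha_j\le C/2$, so $\varphi_j\ge\alpha_i|a_j|/C$. By (12), $\sum_{j\in J_i}|a_j|\le\gamma$. Then (10) yields $P(i\mid J_i)\ge1/2$, and $i$ is not accepted.

If $i$ belongs to step 2, note that every landmark $j$ has $|a_j|<\varepsilon$. Otherwise a multiple of $h$ in $\mathcal L$ would meet one of the two constraints tested at $j$. So $i$ cannot be a landmark. Also $\sum_{j\in J}a_j^2\le r\varepsilon^2=\gamma^2$, and (10) yields $P(i\mid J)\ge1/2$. Again $i$ is not accepted.

It remains to count the skipped points. Each satisfies $\sum_{h\in\mathcal W}\min\{\langle z_i,h\rangle^2,\gamma^2\}\ge\varepsilon^2$. For a fixed witness and $\alpha_i>C/2$, we have $|a_i|\le2(|\Delta_i|+\varphi_i)$, whence

$$\min\{a_i^2,\gamma^2\}\le8\min\{\Delta_i^2,\gamma^2\}+8\varphi_i^2.$$

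By (9), the sum of the right side over $i$ is at most $8\gamma^2(\ell\Omega+1)$. Summing over the witnesses and dividing by $\varepsilon^2$, at most $8r^2(\ell\Omega+1)$ points are skipped. At most $2r$ other support vectors are not accepted. □

From now on the sample is random. Choose a maximizer $h$ in the definition of $\Omega$ as a measurable function of the sample. Put $\tilde f=f-h$ and

$$\Delta(z)=V(\langle\tilde f,z\rangle)-V(\langle f,z\rangle),$$

so that $\Delta(z_j)=\Delta_j$. Since $F(f)\le F(0)=\ell$,

$$\sum_jV(u_j)\le\ell,\qquad\|f\|^2\le2C\ell,\qquad\|\tilde f\|^2\le4C\ell\le T.\tag{13}$$

Fix an integer $1\le n\le\ell$ and put $b=\ell/n$. Draw, independently of each other and of the sample, a second sample $z'_1,\dots,z'_\ell$, uniform signs $\sigma_1,\dots,\sigma_\ell$, and a partition $I_1,\dots,I_n$ in which each index chooses its block independently and uniformly. Define

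$$e_j(v)=V(\langle v,z_j'\rangle)-V(\langle v,z_j\rangle),\qquad A_k(v)=\sum_{j\in I_k}e_j(v),\qquad A_k^*(v)=\sum_{j\in I_k}\sigma_je_j(v).$$

We omit the subscript when $k=1$. The next lemma shows that the random signs have little effect.

*Lemma 1.2:* Let $\psi:\mathbb R^2\to[-1,1]$ be $(1/b)$-Lipschitz in each argument, and let $\mathcal E$ be an event determined by the first sample. Then

$$\Big|\mathbb E\,\mathbf 1_{\mathcal E}\big[\psi(A(f),A(\tilde f))-\psi(A^*(f),A^*(\tilde f))\big]\Big|\le\xi,\qquad \xi=c\sqrt{\Gamma/n}.$$

*Proof:* The blocks are exchangeable and independent of the samples. By (13), the left side is therefore at most

$$\mathbb E\sup_{\|v\|^2,\|v'\|^2\le T}\Big|\frac1n\sum_{k=1}^n\Big[\psi(A_k(v),A_k(v'))-\mathbb E_\sigma\psi(A_k^*(v),A_k^*(v'))\Big]\Big|.$$

Exchanging $z_j$ with $z'_j$ preserves the distribution, reverses the sign of $e_j$, and leaves the expectations over $\sigma$ unchanged. So we may replace $A_k$ by $A_k^*$ in the first term.

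Condition on both samples and on the partition. For fixed $v,v'$, we now have an average of $n$ independent centered variables bounded by two. It depends on $v$ only through the vector of its $2\ell$ margins, and likewise for $v'$. These vectors form an ellipsoid whose semiaxes $\lambda_k$ satisfy $\sum_k\log(1+\lambda_k^2)\le2\Gamma$, by Fischer's determinant inequality.

Dropping the axes with $\lambda_k\le1$ moves each point by at most one. By comparing volumes, the remaining ellipsoid has a Euclidean $1$-net of size at most

$$\prod_{\lambda_k>1}3\lambda_k\le\prod_k(1+\lambda_k^2)^2\le e^{4\Gamma}.$$

Every margin vector is thus within Euclidean distance $\sqrt2$ of a net point, and the absolute differences of their coordinates sum to at most $2\sqrt\ell$. Rounding $v$ and $v'$ to the net changes the average by at most $8\sqrt\ell/(bn)=8/\sqrt\ell$. Hoeffding's maximal inequality bounds the expected maximum over pairs of net points by $c\sqrt{\Gamma/n}$. □

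Let $\mu$ be a median of $\Delta_1,\dots,\Delta_\ell$, and put

$$p_\nu=\frac1\ell\sum_j\min\{(\Delta_j-\mu)^2/\nu^2,1\}.$$

*Lemma 1.3:* For all $\nu\ge\gamma$ and $t>0$,

$$\mathbb P(p_\nu\ge t)\le c\sqrt{\Gamma/\ell}\,\big(t^{-1/2}+t^{-3/2}/\nu\big).\tag{14}$$

*Proof:* With $z'$ a fresh example, define

$$H=\frac1\ell\sum_j\mathbb E_{z'}\min\{(\Delta_j-\Delta(z'))^2/\nu^2,1\},\qquad\mathcal E=\{bH\ge32\}.$$

We first bound $\mathbb P(\mathcal E)$.

Replace $z_j$ by $z'_j$ for all $j\in I_1$, and let $F'$ be the resulting objective. The pair $(F,F')$ is exchangeable, so $\min F'-\min F$ has a symmetric distribution. Evaluating $F'$ at $f$ and at $\tilde f$ gives

$$\min F'-\min F\le\min\{A(f),\gamma+A(\tilde f)\}.$$

Let $\chi$ denote clipping to $[-M,M]$, where $M=128b+\nu$. Since $\chi$ is odd and nondecreasing, $\mathbb E\chi(\min\{A(f),\gamma+A(\tilde f)\})\ge0$. Also $\mathbb E\chi(A^*(f))=0$. Lemma 1.2, applied to the sure event and $\psi(a,a')=\chi(\min\{a,\gamma+a'\})/M$, gives

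$$\mathbb E\Big[\chi(A^*(f))-\chi\big(\min\{A^*(f),\gamma+A^*(\tilde f)\}\big)\Big]\le M\xi.\tag{15}$$

The integrand is nonnegative, and it is at least $\nu$ whenever

$$A^*(f)-A^*(\tilde f)\ge2\nu\quad\text{and}\quad|A^*(f)|\le128b.\tag{16}$$

Consider the first condition in (16), and fix a first sample in $\mathcal E$. We have

$$A^*(f)-A^*(\tilde f)=\sum_{j\in I_1}\sigma_j\big(\Delta_j-\Delta(z'_j)\big).$$

The variables $\mathbf 1_{\{j\in I_1\}}\min\{(\Delta_j-\Delta(z'_j))^2/\nu^2,1\}$ are independent, lie in $[0,1]$, and have total mean $bH\ge32$. By Chebyshev's inequality, their sum is at least $16$ with probability at least $7/8$. By the Paley–Zygmund inequality, a sum with uniform random signs is at least half its standard deviation with probability at least $3/32$. The first condition therefore has conditional probability at least $1/16$.

For the second condition, note that $A(f)\ge-\sum_{j\in I_1}V(u_j)$. By (13) and Markov's inequality, $\mathbb P(\mathcal E,\ A(f)<-64b)\le\mathbb P(\mathcal E)/64$. Apply Lemma 1.2 to the function of the first argument that equals one below $-128b$, equals zero above $-64b$, and is linear in between. Together with the symmetry of $A^*(f)$, this gives

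$$\mathbb P(\mathcal E,\ |A^*(f)|>128b)\le\mathbb P(\mathcal E)/32+2\xi.$$

Thus (16) has probability at least $\mathbb P(\mathcal E)/32-2\xi$, and (15) implies

$$\mathbb P(\mathcal E)\le c\,(1+b/\nu)\sqrt{\Gamma b/\ell}.\tag{17}$$

For each $j$, at least half of the indices $k$ satisfy $|\Delta_j-\Delta_k|\ge|\Delta_j-\mu|$. Inserting $\Delta(z')$ between $\Delta_j$ and $\Delta_k$, we obtain

$$p_\nu\le\frac2{\ell^2}\sum_{j,k}\min\{(\Delta_j-\Delta_k)^2/\nu^2,1\}\le8H.$$

If $256/\ell\le t\le1$, choose $n=\lfloor\ell t/256\rfloor$. Then $256/t\le b\le512/t$, the event $p_\nu\ge t$ implies $\mathcal E$, and (17) gives (14). For the other values of $t$, (14) is trivial once $c\ge16$. □

*Proof of Theorem 3.1:* Part (i) follows from Lemma 1.1, inequality (4), and the monotonicity of $\mathcal B$, because each execution of step 2(c) creates a landmark or a witness.

Since $r\le4\Gamma$ and $1/\ell\le\eta_1$, Lemma 1.1 reduces (ii) and (iii) to showing that $\mathbb E\Omega$ is at most $c(\eta_1+\eta_2)$ and $c\eta_1/\pi$, respectively. We have

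$$\Omega\le2p_\gamma+2\min\{\mu^2/\gamma^2,1\},\tag{18}$$

and (14) gives

$$\mathbb Ep_\gamma\le\int_0^1\min\big\{1,c(\eta_1/t)^{3/2}\big\}\,dt\le c\eta_1.$$

It remains to control the median.

For (iii), ignored points have $\Delta_j=0$. By Chebyshev's inequality, they form at least a fraction $\pi/2$ of the sample, except with probability at most $4/(\pi\ell)$. When they do, $\min\{\mu^2/\gamma^2,1\}\le2p_\gamma/\pi$. This proves (iii).

For (ii), equations (3), (9), and (13) give

$$\Big|\sum_j\Delta_j\Big|=\Big|\sum_j\varphi_j+\frac{\langle f,h\rangle}C\Big|\le\gamma+2\sqrt{\ell\gamma}\le3\sqrt{\ell\gamma}.$$

Moreover, $|\Delta_j|\le\|h\|\sqrt\kappa$, so $|\Delta_j-\mu|\le U$ with $U=2\sqrt{2C\kappa\gamma}$. Let $\nu$ run over the numbers $\gamma,2\gamma,4\gamma,\dots$ that are smaller than $U$. Splitting the values $|\Delta_j-\mu|$ among the intervals $[0,\gamma]$ and $(\nu,2\nu]$, we get

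$$|\mu|\le3\sqrt{\gamma/\ell}+\gamma\sqrt{p_\gamma}+Z,\qquad Z=2\sum_\nu\nu p_\nu.\tag{19}$$

For $0<t\le1$, put $t_\nu=t(\nu/U)^{1/6}/20$, so that $2\sum_\nu t_\nu<t$. A union bound and (14) give

$$\mathbb P(Z\ge t)\le\sum_\nu\mathbb P(p_\nu\ge t_\nu/\nu)\le c\sqrt{\frac\Gamma\ell}\sum_\nu\frac{\sqrt\nu}{t_\nu^{3/2}}\le c\sqrt{\frac{\Gamma U}\ell}\;t^{-3/2}.$$

Therefore

$$\mathbb E\min\{Z^2/\gamma^2,1\}=\frac2{\gamma^2}\int_0^\gamma t\,\mathbb P(Z\ge t)\,dt\le c\sqrt{\frac{\Gamma U}{\gamma^3\ell}}\le c\eta_2.$$

Finally, $\min\{1,1/(\gamma\ell)\}\le\eta_1$. Substituting (19) into (18) yields $\mathbb E\Omega\le c(\eta_1+\eta_2)$. □

*Proof of Corollary 3.1:* A point counted in $\mathcal B(\rho)$ is either counted in $\mathcal B(\gamma)$ or has $\rho_i^s>\gamma$ for some $s$. Sum (6) over the machines, and use the first inequality in (5). □

*Proof of Theorem 3.2:* Multiplying the inputs by $\sqrt C$ reduces the claim to $C=1$. It suffices to specify the distribution of $z=yx$. We give one distribution for each term.

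First let $p=\ell^{-1/3}/16$, $B=2\ell^{1/3}$, and $t=2/\sqrt\ell$. Take $z=(t,0)$ with probability $1-p$, and $z=(-Bt,\pm1)$ with probability $p/2$ each. Then $\|z\|^2\le2$. Let $N$ be the number of points of the second kind and $Y$ the sum of their second coordinates. Since $p\ell\ge16$, Chebyshev's inequality shows that, with probability at least $1/2$,

$$p\ell/2\le N\le2p\ell\quad\text{and}\quad|Y|\le B/2.$$

On this event, $f=(1/t,Y)$ satisfies (3). Indeed, the points of the second kind have margins $-B\pm Y<1$ and coefficient one. The other $\ell-N\ge\ell/2$ points have margin one and share the total coefficient $NB+\ell/4\le\ell/2$. The same verification applies after a point of the second kind is deleted, with its sign subtracted from $Y$. All $N$ such points thus have $\delta_i=1$, and the expected fraction is at least $p/4$.

For $\kappa<16$ this already proves the inequality. For $\kappa\ge16$, let $n=\lceil\ell/\sqrt\kappa\rceil\le\ell/2$ and $B=(\ell-n-3/4)/n\le\sqrt\kappa$. On a line, take $z=-B$ with probability $n/\ell$, and $z=1$ otherwise. The number of points equal to $-B$ is binomial, with mean and mode $n$ and variance at most $n$. It therefore equals $n$ with probability at least

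$$c/\sqrt n\ge c\min\{1,(\kappa/\ell^2)^{1/4}\}.$$

In that case $\sum_jz_j=3/4$, and $f=3/4$ satisfies (3) with all coefficients equal to one. After a point $z_i=1$ is deleted, the objective has derivative $1/4$ at zero, so $f^i<0$. Each of these $\ell-n\ge\ell/2$ points is thus a LOO error with $\delta_i>3/4$, and none is counted in $\mathcal B(1/2)$.

Taking the better of the two distributions proves the inequality. If $\kappa\ge\ell^2$, then $n=1$, which proves the last assertion. □

## References

[1] E. L. Allwein, R. E. Schapire, and Y. Singer, "Reducing multiclass to binary: A unifying approach for margin classifiers," *J. Machine Learning Res.*, vol. 1, pp. 113–141, 2000.

[2] A. Caponnetto and A. Rakhlin, "Stability properties of empirical risk minimization over Donsker classes," *J. Machine Learning Res.*, vol. 7, pp. 2565–2583, 2006.

[3] G. Cauwenberghs and T. Poggio, "Incremental and decremental support vector machine learning," in *Advances in Neural Information Processing Systems 13*, 2001.

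[4] T. G. Dietterich and G. Bakiri, "Solving multiclass learning problems via error-correcting output codes," *J. Artif. Intell. Res.*, vol. 2, pp. 263–286, 1995.

[5] Y. Engel, S. Mannor, and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Processing*, vol. 52, no. 8, 2004.

[6] S. Hanneke and A. Kontorovich, "Sharp margin-based generalization bounds for realizable SVM," arXiv:2609.17845, 2026.

[7] T. Jaakkola and D. Haussler, "Probabilistic kernel regression models," in *Proc. 7th Int. Workshop Artificial Intelligence and Statistics*, 1999.

[8] T. Joachims, "Estimating the generalization performance of an SVM efficiently," in *Proc. Int. Conf. Machine Learning*, 2000.

[9] S. Okumura, Y. Suzuki, and I. Takeuchi, "Quick sensitivity analysis for incremental data modification and its application to leave-one-out CV in linear classification problems," arXiv:1504.02870, 2015.

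[10] A. Passerini, M. Pontil, and P. Frasconi, "New results on error correcting output codes of kernel machines," *IEEE Trans. Neural Networks*, vol. 15, no. 1, pp. 45–54, 2004.

[11] I. Rubinstein and S. B. Hopkins, "On the accuracy of Newton step and influence function data attributions," in *Proc. Int. Conf. Machine Learning*, 2026, arXiv:2512.12572.

[12] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Advances in Neural Information Processing Systems 26*, 2013.

[13] I. Sarafis, C. Diou, and A. Delopoulos, "Span error bound for weighted SVM with applications in hyperparameter selection," arXiv:1809.06124, 2018.

[14] H. Sivan, M. Gabel, and A. Schuster, "Incremental sensitivity analysis for kernelized models," in *Proc. ECML PKDD*, 2020.

[15] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," in *Proc. Int. Conf. Machine Learning*, 2010.

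[16] V. Vapnik and O. Chapelle, "Bounds on error expectation for support vector machines," *Neural Computation*, vol. 12, no. 9, pp. 2013–2036, 2000.
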